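# Trading Seeds for Layers: Iterated-Logarithm Guarantees for SeedGNN

Claude

*Autonomous unpublished manuscript*

## Abstract

SeedGNN is a pair-wise graph neural network that matches two graphs from a few known pairs, called seeds. Its existing guarantee covers two layers and assumes that the first layer is already accurate. The argument behind it needs at least order $\log n$ seeds. This paper gives end-to-end guarantees from far fewer seeds on correlated Erdős–Rényi graphs.

1. At any fixed edge density and correlation, an $L$-layer network with centered aggregation matches all nodes from $O(\log^{(L)}n)$ seeds, where $\log^{(L)}$ is the $L$-fold iterated logarithm. With $\log^*n$ layers, a constant number of seeds gives success probability $0.99$.
2. With the original aggregation and two layers, $O(\log\log n)$ seeds suffice at fixed density. At density $n^{-\alpha}$ with $\frac1{m+2}<\alpha<\frac1{m+1}$, $O((\log n)^{1/m})$ seeds suffice. Both orders are optimal among all methods that use only two-hop seed counts.

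## 1 Introduction

Seeded graph matching asks for the node correspondence between two correlated graphs when a small part of it is revealed. The problem arises in social network de-anonymization and in the alignment of biological networks, where seeds are often scarce.

Yu, Xu and Lin [1] introduced SeedGNN for this task. Their main theorem concerns two layers on correlated Erdős–Rényi graphs with parent density $p$ and sampling probability $s$. Let $\beta$ be the fraction of nodes matched correctly by the first layer. The theorem asserts exact recovery when
$$
\beta\gtrsim\frac{\log n}{nps^2}\quad\text{(SeedGNN)},\qquad
\beta\gtrsim\max\Big\{\frac{\log n}{nps^2},\sqrt{\frac{\log n}{ns^2}}\Big\}\quad\text{(degree-normalized variant)}.\tag{1}
$$
The argument for the first condition also takes the correct pairs to have confidence close to one. These premises require $\Omega(\log n)$ seeds at fixed density, and polynomially many at density $n^{-\alpha}$ (Proposition 1). At the other extreme, the algorithm of Ding and Li [2] starts from constantly many seeds but runs for order $\log\log\log n$ rounds. This leaves a basic question.

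*How many seeds does a network of a given depth need?*

We show that, at fixed density, each added layer replaces the sufficient number of seeds by its logarithm. The table compares the guarantees for fixed $p$ and $s$.

| Result | Rounds | Seeds |
|---|---|---|
| Witness counting [3, 4, 5] | $1$ | $O(\log n)$ |
| Main theorem of [1] | $2$ | premises need $\Omega(\log n)$ |
| Ding and Li [2] | order $\log\log\log n$, plus clean-up | $O(1)$ |
| **Theorem 2** | $2$ | $O(\log\log n)$ |
| **Theorem 1** | any fixed $L$ | $O(\log^{(L)}n)$ |
| **Theorem 1** | $\log^*n$ | $O(1)$, for probability $0.99$ |

Two observations lead to these results. First, a layer is useful even if it identifies no node, provided it keeps most true pairs and only a fraction $\varepsilon$ of the fake pairs. The next layer then keeps a fraction of fake pairs that is exponentially small in a power of $1/\varepsilon$. Second, all layers read the same edges, but a smooth activation makes every score depend only weakly on each edge. This lets us analyze the network without splitting the data.

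## 2 Further Related Work

**Theoretical Algorithms.** Witness counting was analyzed in [3, 4]. Mossel and Xu [5] extended it to large neighborhoods, and their best bounds use order $\log n$ seeds. Refinement of a partially correct matching is studied in [6, 7]. Above Otter's correlation threshold, counting trees of logarithmic size needs no seeds [8]. Wang, Wang and Wang [9] count depth-two trees whose leaves are pre-aligned nodes, a statistic related to our second layer.

**Amplifying a Few Seeds.** The closest work is that of Ding and Li [2], who showed that constantly many seeds can be amplified at any fixed correlation. Their number of features obeys $K_{t+1}=K_t^2/\varkappa$ and must reach a power of $\log n$. With a fixed number of rounds, this recursion would have to start from a power of $\log n$ seeds. Huang, Jiao, Li and Li [10] amplify constantly many seeds in geometric graphs, using paths of length $\Theta(\log\log n)$. They control the final score as a conditional bilinear form, as we do in Theorem 2.

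**Proof Techniques.** That an extra level of depth can exponentiate the signal is known from correlation testing on trees [11]. Our moment expansions adapt the fluctuation-averaging method of random matrix theory [12].

## 3 Problem Definition

A parent graph on $n+K$ nodes contains each edge independently with probability $p$. The graphs $\mathcal G_1$ and $\mathcal G_2$ each retain every parent edge independently with probability $s$. The correspondence is known on $K$ seeds. The other $n$ nodes of $\mathcal G_2$ are relabeled by a uniform permutation $\pi$, which we wish to recover. A pair $(i,j)$ is *true* if $j=\pi(i)$ and *fake* otherwise. The *accuracy* of an estimated permutation is the fraction of unseeded nodes on which it agrees with $\pi$.

Each graph has density $q=ps$, and the edge correlation is $\rho=(s-q)/(1-q)$. Let $A,B$ be the adjacency matrices on the unseeded nodes. The *signature* $\sigma_1(i)\subseteq[K]$ is the set of seeds adjacent to $i$ in $\mathcal G_1$, and $\sigma_2(j)$ is defined likewise. Since the seeds are already matched, they enter only the first layer. All pair arrays are indexed by unseeded nodes.

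## 4 The Proposed Method

**Notation.** Logarithms are natural, and $\log^*n$ is the least $L$ with $\log^{(L)}n\le1$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. Constants $c,C$ may change from line to line.

We recall the architecture of [1]. It starts from the witness counts $H_1(i,j)=|\sigma_1(i)\cap\sigma_2(j)|$. Layer $l$ applies two entrywise networks, $M_l=\phi_l(H_l)$ and $X_l=\psi_l(M_l)$. The confidence matrix $Y_l$ is the average of the row softmax and the column softmax of $X_l$. The Hungarian algorithm then finds a maximum-weight matching $R_l$ of $Y_l$. The next layer forms $H_{l+1}$ by applying $S\mapsto ASB$ to each channel of $M_l$ and to the *masked channel* $Y_l\circ R_l$. The output is $R_L$.

Both networks below give weight zero to the masked channel.

### 4.1 The Centered Network

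Replace each edge indicator $x$ by $(x-q)/\sqrt{q(1-q)}$. This turns $A,B$ into matrices $a,b$, whose diagonals we set to zero. It turns the signatures into vectors $a_i^\circ,b_j^\circ\in\mathbb R^K$. The network has one channel:
$$
H_1(i,j)=\frac{\langle a_i^\circ,b_j^\circ\rangle}{\rho K},\qquad X_l=M_l=\phi(H_l),\qquad H_{l+1}=\frac{aM_lb}{\rho n}.\tag{2}
$$

The activation $\phi$ is the same for all layers and graph sizes. It is the distribution function of $\frac13+\sum_{j\ge1}U_j/(5j^2)$, where the $U_j$ are independent and uniform on $[0,1]$. It satisfies
$$
\phi=0\text{ on }(-\infty,\tfrac13],\qquad \phi=1\text{ on }[\tfrac23,\infty),\qquad |\phi^{(k)}|\le(10k^2)^k\quad(k\ge1).\tag{3}
$$
For the last bound, differentiate each of the first $k$ convolution factors once. The derivative of the $j$-th factor is a measure of total variation $10j^2$.

### 4.2 The Two-Layer Network

With two layers, the original aggregation suffices. For an integer $m\ge1$, set
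$$
\phi_1(h)=\binom hm,\qquad H_2=AM_1B,\qquad X_2=n^{-8}H_2.\tag{4}
$$
On $\{0,\dots,K\}$, the function $\phi_1$ is computed exactly by a ReLU network with $K$ hidden units.

## 5 Theoretical Comparison Study

Our main result relates depth to the number of seeds. The proofs of the theorems and of Proposition 1 are in the appendices.

**Theorem 1.** *Fix $p\in(0,1)$ and $s\in(0,1]$. There is a constant $C_*=C_*(p,s)$ with the following property. If $1\le L\le\log^*n$ and*
$$K\ge C_*\max\{1,\log^{(L)}n\},$$
*then the $L$-layer network (2) outputs $\pi$ with probability at least $1-e^{-K/C_*}-o(1)$. The $o(1)$ term is uniform in $K$ and $L$.*

The constant does not depend on $L$. At depth $\log^*n$, any $K\to\infty$ therefore gives exact recovery with high probability.

The next theorem keeps the depth and aggregation used in the theorem of [1]. Here $p$ and $s$ may depend on $n$.

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. Put $\lambda=s(1-p)$. Suppose that $1\le m\le K$, $\binom Km\le n$, and*
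$$
\Big(p+\frac m{Ks^2}\Big)^m\le\frac{c_*\lambda^2}{\log n},\qquad nq^{m+1}s^{2m}\ge\frac{(\log n)^4}{\lambda^2}.
$$
*Then the network (4) outputs $\pi$ with probability $1-o(1)$.*

For a converse, define the *two-hop summary* of a graph. It lists all signatures and, for each unseeded node $i$ and each $T\subseteq[K]$, the number $N(i,T)$ of unseeded neighbors of $i$ with signature $T$.

The two summaries determine the output of every two-layer SeedGNN that does not read the masked channel. This holds for any width and weights, with or without centering or degree normalization. Indeed, $M_1(u,v)=f(\sigma_1(u),\sigma_2(v))$ for some $f$, so
$$(AM_1B)(i,j)=\sum_{T,T'}N_1(i,T)f(T,T')N_2(j,T').$$

**Theorem 3.** *Fix $s\in(0,1)$. For every $p$ and $K$, any estimator that uses only the two-hop summaries and independent randomness has expected accuracy at most*
$$
\frac{C(s)}{\log n}\Big(1+K+\sum_{k=0}^K\binom Kk\min\big\{1,\sqrt{nq^{k+1}}\big\}\Big).
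$$

**Corollary 1.** *Fix $s\in(0,1)$. The number of seeds needed for exact recovery from two-hop summaries is*

- *$\Theta(\log\log n)$ if $p\in(0,1)$ is fixed;*
- *$\Theta((\log n)^{1/m})$ if $p=n^{-\alpha}$, for a fixed integer $m\ge1$ and fixed $\alpha\in(\frac1{m+2},\frac1{m+1})$.*

*The network (4) attains both orders. With a number of seeds of smaller order, the expected accuracy tends to zero.*

*Proof.* For fixed $p$, apply Theorem 2 with $m=\lceil C\log\log n\rceil$ and $K=\lceil2m/(s^2(1-p))\rceil$. Theorem 3 bounds the accuracy by $C2^K/\log n$.

For $p=n^{-\alpha}$, apply Theorem 2 with $K=\lceil C(\log n)^{1/m}\rceil$. If $K\le\log n$, the terms with $k>m$ in Theorem 3 sum to $O(K^{m+1}\sqrt{nq^{m+2}})=o(1)$. The accuracy is then at most $C(K+1)^m/\log n$. ∎

Finally, these seed counts are out of reach of the analysis behind (1).

**Proposition 1.** *Fix $s\in(0,1]$, and give the first layer of SeedGNN arbitrary weights. The following hold with high probability.*

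- *If $p\in(0,1)$ is fixed and $K\le c(p,s)\log n$, then $n\beta\le n^{1/3}$ and no entry of $Y_1$ exceeds $1/2$.*
- *If $p=n^{-\alpha}$ with fixed $\alpha\in(0,1)$ and $K\le n^{\alpha^2/5}$, then $n\beta\le n^{\alpha/2}$.*

In the first case, the confidence premise and the second condition in (1) fail. In the second case, both conditions in (1) fail. For example, at $p=n^{-0.3}$ they need polynomially many seeds, while Theorem 2 needs $O(\sqrt{\log n})$.

## A Proof of Theorem 1

**Notation.** The scores are equivariant under relabeling, so take $\pi$ to be the identity. Constants depend only on $p$ and $s$. Let $\kappa\ge1$ bound the absolute values of the standardized edge variables.

In Lemmas 1–3, the edges touching seeds are fixed arbitrarily, so $M_1$ is deterministic. The remaining randomness is $\omega=(A_e,B_e)_e$, where $e$ ranges over the two-element subsets of $[n]$, which we call edges. Its coordinates are independent. Let $\omega'$ be an independent copy, and let $\omega^F$ be $\omega$ with the coordinates in $F$ taken from $\omega'$. Define
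$$\Delta_EX=\sum_{F\subseteq E}(-1)^{|F|}X(\omega^F).$$
For $\gamma\ge1$, call $X$ *$\gamma$-stable* if, for every set $E$ of $k\ge0$ edges and every even $r\ge2$,
$$\|\Delta_EX\|_r\le((k+1)r)^{\gamma(k+1)}n^{-k/2}.$$

**Lemma 1.** *(a) If $X$ is $\gamma$-stable, then $\phi(X)$ is $8\gamma$-stable.*

*(b) If $G_1,\dots,G_n$ are $\gamma$-stable, then $n^{-1/2}\sum_ua_{iu}G_u$ and $n^{-1/2}\sum_ub_{iu}G_u$ are $C\gamma$-stable.*

*(c) Every entry of $M_l$ is $C^l$-stable.*

The next lemma shows that a sparse stable array produces little noise, even though it depends on the edges used to aggregate it.

**Lemma 2.** *Let $T(u,v)$, $u\ne v$, be $\gamma$-stable. Fix $i,j\in[n]$, possibly equal, and $\varepsilon\in[1/n,1]$. Let $\mathcal F$ be an event determined by the edges not incident to $i$ or $j$. Suppose that, on $\mathcal F$, at most $\varepsilon n^2$ entries of $T$ are nonzero. Then for every even $r\ge2$,*
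$$
\Big\|\mathbf 1_{\mathcal F}\,\frac1n\sum_{u\ne v}a_{iu}b_{jv}T(u,v)\Big\|_r\le r^{C\gamma}\varepsilon^{1/6}.
$$

Let $\mathcal O$ be the event that $\|a\|,\|b\|\le C\sqrt n$ and
$$\Big|\frac1{\rho n}\sum_ua_{iu}b_{ju}-\mathbf 1\{i=j\}\Big|\le\frac1{16}\quad\text{for all }i,j.$$
The standard norm bound for Wigner matrices with bounded entries and Hoeffding's inequality give $\mathbb P(\mathcal O)=1-o(1)$.

**Lemma 3.** *Let $\omega\in\mathcal O$, and let $\tilde\omega$ differ from $\omega$ only on edges incident to $i$ or $j$. Then $H_l(\omega)$ and $H_l(\tilde\omega)$ differ by more than $1/12$ in at most $C^ln$ entries.*

The lemmas are proved in Section A.1.

*Proof of Theorem 1.* Assume $n$ is large. If $L=1$, set $t_1=\log n$. Otherwise set
$$
t_1=\min\{K/C_*,\log\log n\},\qquad t_{l+1}=\min\{e^{t_l},\log\log n\}\quad(l\le L-2),\qquad t_L=\log n.
$$
By induction, $t_l\ge\log^{(L-l+1)}n$ for $l<L$. In particular, $t_{L-1}=\log\log n$ when $L\ge2$. Hence $1\le t_l\le t_{l+1}\le e^{t_l}$ for all $l<L$.

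Put $\varepsilon_l=\exp(-\Gamma^lt_l)$, where $\Gamma\ge4$ is a large constant chosen before $C_*$. Since $L\le\log^*n$, we have $C^L=n^{o(1)}$ and, for $l<L$, $\varepsilon_l\ge n^{-o(1)}$. Both estimates are uniform in $K$ and $L$.

Call $(i,j)$ *wrong at layer $l$* if $|H_l(i,j)-\mathbf 1\{i=j\}|>1/4$. By (3), a pair that is not wrong has $M_l(i,j)=\mathbf 1\{i=j\}$. Let $\mathcal E_l$ be the event that at most $\varepsilon_ln$ true pairs and at most $\varepsilon_ln^2$ fake pairs are wrong at layer $l$.

*The first layer.* The score $H_1(i,j)$ is an average of $K$ independent bounded variables with mean $\mathbf 1\{i=j\}$. By Hoeffding's inequality, each pair is wrong with probability at most $2e^{-cK}$. Since $K\ge C_*t_1$, this is at most $\varepsilon_1^2$ when $C_*$ is large. Markov's inequality gives $\mathbb P(\mathcal E_1^c)\le2\varepsilon_1$.

*From layer $l$ to layer $l+1$.* Fix $l<L$ and a pair $(i,j)$, and write
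$$
H_{l+1}(i,j)=\frac1{\rho n}\sum_ua_{iu}b_{ju}M_l(u,u)+\frac W\rho,\qquad W=\frac1n\sum_{u\ne v}a_{iu}b_{jv}M_l(u,v).
$$
On $\mathcal O\cap\mathcal E_l$, the first term is within $1/16+\kappa^2\varepsilon_l/\rho\le1/8$ of $\mathbf 1\{i=j\}$. So the pair can be wrong at layer $l+1$ only if $|W|>\rho/8$.

Let $\mathcal F$ be the event that $M_l$ has at most $2\varepsilon_ln^2$ nonzero off-diagonal entries for *every* assignment of the edges of $\omega$ incident to $i$ or $j$. This event does not depend on those edges. A nonzero entry requires $H_l>1/3=1/4+1/12$. Lemma 3 and $C^ln\le\varepsilon_ln^2$ therefore give $\mathcal O\cap\mathcal E_l\subseteq\mathcal F$.

Apply Lemmas 1 and 2 conditionally on the seed edges. For a constant $C_0$ independent of $\Gamma$, Markov's inequality yields
$$
\mathbb P\big(\mathcal O\cap\mathcal E_l\cap\{(i,j)\text{ wrong at layer }l+1\}\big)\le\Big(\frac8\rho\,r^{C_0^{l+1}}(2\varepsilon_l)^{1/6}\Big)^r.\tag{5}
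$$
Let $r$ be the least even integer with $r\ge2\Gamma^{l+1}t_{l+1}$. Then $\log r\le(l+2)\log\Gamma+t_l$. Choose $\Gamma$ so large that
$$
C_0^{l+1}\big((l+2)\log\Gamma+1\big)+\log(16/\rho)+1\le\Gamma^l/6\quad\text{for all }l\ge1.
$$
Since $t_l\ge1$, the base in (5) is at most $1/e$. Thus (5) is at most $e^{-r}\le\varepsilon_{l+1}^2$. Applying Markov's inequality to the two counts of wrong pairs gives
$$\mathbb P(\mathcal O\cap\mathcal E_l\cap\mathcal E_{l+1}^c)\le2\varepsilon_{l+1}.$$

*Conclusion.* Summing over the layers,
$$\mathbb P(\mathcal E_L^c)\le o(1)+2\sum_{l\ge1}e^{-\Gamma^lt_1}\le o(1)+e^{-t_1}\le o(1)+e^{-K/C_*}.$$
Since $\varepsilon_Ln^2<1$, no pair is wrong at layer $L$ on $\mathcal E_L$, so $X_L$ is the identity matrix. Every diagonal entry of $Y_L$ then exceeds every off-diagonal entry, and $R_L$ is the identity. ∎

### A.1 Postponed Proofs

We use two identities. The first is the product rule
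$$
\Delta_J\prod_{t=1}^rG_t=\sum_{J=J_1\sqcup\dots\sqcup J_r}\ \prod_{t=1}^r(\Delta_{J_t}G_t)(\omega^{J_1\cup\dots\cup J_{t-1}}).\tag{6}
$$
It follows by telescoping for one edge and then iterating. There are $r^{|J|}$ terms, and the $t$-th factor has the law of $\Delta_{J_t}G_t$.

For the second, let $Q=Q_0\prod_{e\in J}\xi_e$, where $\xi_e\in\{a_e,b_e\}$ and $Q_0$ depends only on the coordinates of $\omega$ outside $J$. Then
$$\mathbb E[Q\Phi]=\mathbb E[Q\,\Delta_J\Phi].\tag{7}$$
Indeed, if $e\in F\subseteq J$, the centered variable $\xi_e$ is independent of all other factors of $Q\,\Phi(\omega^F)$.

Both identities remain valid when $G_t$ or $\Phi$ also depends on coordinates of $\omega'$ outside $J$.

*Proof of Lemma 1.* (a) The case $k=0$ holds because $|\phi|\le1$. For $k\ge1$, let $h$ be the multilinear extension of $F\mapsto X(\omega^F)$ to $[0,1]^E$. By the chain rule,
$$
\Delta_E\phi(X)=(-1)^k\int_{[0,1]^E}\sum_{\mathcal P}\phi^{(|\mathcal P|)}(h(z))\prod_{I\in\mathcal P}\partial_Ih(z)\,dz,
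$$
where $\mathcal P$ runs over the at most $k^k$ set partitions of $E$. Up to sign, $\partial_Ih(z)$ is a convex combination of variables with the law of $\Delta_IX$.

Apply Hölder's inequality with each factor in $L^{kr}$. We have $(|I|+1)kr\le((k+1)r)^2$ and $\sum_{I\in\mathcal P}(|I|+1)\le2k$. By (3),
$$
\|\Delta_E\phi(X)\|_r\le(10k^3)^k((k+1)r)^{4\gamma k}n^{-k/2}\le((k+1)r)^{8\gamma k}n^{-k/2}.
$$

(b) It suffices to treat $a$. Fix $E$ with $|E|=k$, and apply $\Delta_E$ to the sum. At most $k$ terms have $\{i,u\}\in E$, and each has norm at most $2\kappa(kr)^{\gamma k}n^{-k/2}$. The remaining terms form
$$V=n^{-1/2}\sum_{u\ne i:\ \{i,u\}\notin E}a_{iu}\,\Delta_EG_u.$$
Expand $\mathbb EV^r$ over tuples $(u_1,\dots,u_r)$. Let $J$ be the set of edges $\{i,u\}$ for which $u$ occurs exactly once in the tuple. By (7), (6) and Hölder's inequality,
$$
\begin{aligned}
\Big|\mathbb E\prod_ta_{iu_t}\Delta_EG_{u_t}\Big|&\le\kappa^rr^r\max_{J_1\sqcup\dots\sqcup J_r=J}\prod_t\|\Delta_{E\cup J_t}G_{u_t}\|_r\\
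&\le\kappa^rr^r((k+1)r)^{6\gamma r(k+1)}n^{-(kr+|J|)/2}.
\end{aligned}
$$
The last step uses $(k+|J_t|+1)r\le((k+1)r)^3$ and $\sum_t(k+|J_t|+1)\le2r(k+1)$.

There are at most $r^r$ patterns of equalities among the $u_t$. A pattern with $|J|$ singletons is realized by at most $n^{(r+|J|)/2}$ tuples. Including the prefactor $n^{-r/2}$, we obtain
$$\|V\|_r\le\kappa r^2((k+1)r)^{6\gamma(k+1)}n^{-k/2}.$$
Since $(k+1)r\ge2$, the extra factors can be absorbed by increasing the constant in the exponent. This proves (b).

(c) The entries of $M_1$ are constants in $[0,1]$, so they are $1$-stable. Each later layer uses (b) twice, multiplies by $1/\rho$, and uses (a). Each step multiplies $\gamma$ by at most a constant. ∎

*Proof of Lemma 2.* The terms with $u\in\{i,j\}$ or $v\in\{i,j\}$ split into at most four sums over a single index. By Lemma 1(b), their total $L^r$ norm is at most $r^{C\gamma}n^{-1/2}\le r^{C\gamma}\varepsilon^{1/6}$.

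Let $W'$ be the sum of the other terms, including the factor $1/n$. Expand $\mathbb E[\mathbf 1_{\mathcal F}W'^r]$ over tuples $(u_1,v_1,\dots,u_r,v_r)$ with $u_t\ne v_t$ and all labels outside $\{i,j\}$. For each tuple, put
$$Q=\mathbf 1_{\mathcal F}\prod_ta_{iu_t}b_{jv_t},\qquad\Phi=\prod_tT(u_t,v_t).$$
Let $J$ consist of the edges $\{i,u_t\}$ and $\{j,v_t\}$ whose label $u_t$ or $v_t$ occurs exactly once in the tuple. Then (7) applies. By (6) and Hölder's inequality,
$$\|\Delta_J\Phi\|_2\le r^{2r}(2r(2r+1))^{3\gamma r}n^{-|J|/2}.$$

If $\Delta_J\Phi\ne0$, then $\Phi(\omega^F)\ne0$ for some $F\subseteq J$. Resampling $F$ preserves the law of $\omega$ and does not affect $\mathcal F$. Hence
$$\mathbb P(\mathcal F,\Delta_J\Phi\ne0)\le4^r\,\mathbb P(\mathcal F,\Phi\ne0).$$
The Cauchy–Schwarz inequality now gives
$$|\mathbb E[Q\Phi]|\le r^{C\gamma r}n^{-|J|/2}\,\mathbb P(\mathcal F,\Phi\ne0)^{1/2}.\tag{8}$$

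Fix one of the at most $(2r)^{2r}$ equality patterns. View it as a loopless multigraph whose $w$ vertices are the distinct labels and whose $r$ edges are the pairs $(u_t,v_t)$. It has $|J|$ vertices of degree one, so
$$x:=2r+|J|-2w=\sum_{y:\ \deg y\ge3}(\deg y-2).$$
At most $3x$ edges touch a vertex of degree at least three. Each remaining edge meets at most two other edges. The multigraph therefore has a matching of some size $\nu$ with $\nu+x\ge r/3$.

Choose the labels along this matching first. This shows that, on $\mathcal F$, at most $(\varepsilon n^2)^\nu n^{w-2\nu}=\varepsilon^\nu n^w$ tuples of the pattern have $\Phi\ne0$. The pattern has at most $n^w$ tuples in all, so Cauchy–Schwarz gives
$$\sum_{\text{tuples}}\mathbb P(\mathcal F,\Phi\ne0)^{1/2}\le n^w\varepsilon^{\nu/2}.$$
By (8) and $1/n\le\varepsilon\le1$, the pattern contributes at most
$$r^{C\gamma r}n^{-r-|J|/2+w}\varepsilon^{\nu/2}=r^{C\gamma r}n^{-x/2}\varepsilon^{\nu/2}\le r^{C\gamma r}\varepsilon^{r/6}.$$
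Sum over the patterns and take the $r$-th root. ∎

*Proof of Lemma 3.* Tildes denote values at $\tilde\omega$. The matrix $a-\tilde a$ has at most $4n$ nonzero entries, each bounded by $2\kappa$. Hence $\|\tilde a\|\le C\sqrt n$, and the same holds for $\tilde b$.

Let $d_l$ be the Frobenius norm of $H_l-\tilde H_l$ restricted to rows and columns outside $\{i,j\}$. Then $d_1=0$. Since $\phi$ is $10$-Lipschitz with values in $[0,1]$, we have $\|M_l-\tilde M_l\|_F\le10d_l+2\sqrt n$. Now write
$$
\rho n(H_{l+1}-\tilde H_{l+1})=(a-\tilde a)M_lb+\tilde a(M_l-\tilde M_l)b+\tilde a\tilde M_l(b-\tilde b).
$$
Outside rows $i,j$, the entries of $(a-\tilde a)M_l$ are bounded by $4\kappa$. Outside columns $i,j$, the same holds for $\tilde M_l(b-\tilde b)$. It follows that $d_{l+1}\le C(d_l+\sqrt n)$, so $d_l\le C^l\sqrt n$. At most $144d_l^2+4n$ entries differ by more than $1/12$. ∎

## B Proof of Theorem 2

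We use the following published inequality.

**Lemma 4** ([13, Theorem 3.3] with [14, Theorem 1]). *Let $(\xi_u,\zeta_u)$ be independent pairs of centered variables, each bounded by one and of variance at most $q$. Let $S$ be a matrix whose rows and columns have Euclidean norm at most $R$. For $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$
\Big|\sum_{u\ne v}S(u,v)\xi_u\zeta_v\Big|\le C\Big(q\|S\|_F\sqrt t+q\|S\|t+\sqrt q\,Rt^{3/2}+\max_{u,v}|S(u,v)|\,t^2\Big),
$$
*where $C$ is absolute.*

Here [14] replaces $(\zeta_v)$ by an independent copy, and [13] bounds the decoupled sum. Deleting the diagonal of $S$ at most doubles its operator norm.

Take $\pi$ to be the identity, and set
$$
t=\log n,\quad D=\binom Km,\quad\eta=\Big(p+\frac m{Ks^2}\Big)^m,\quad\Xi=nq^{m+1}s^{2m},\quad\mu=nDq^{m+1}s^m.
$$

*Step 1: the first layer.* For $m$-subsets $T\subseteq[K]$ and $g\in\{1,2\}$, let $F_g(u,T)=\mathbf 1\{T\subseteq\sigma_g(u)\}$. Then $S:=M_1=F_1F_2^\top$. The entry $(F_g^\top F_g)(T,T')$ is binomial with mean $nq^{m+|T\setminus T'|}$. The number of $u$ with $T\subseteq\sigma_1(u)\cap\sigma_2(u)$ is binomial with mean $n(qs)^m\ge t^4$.

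Since $D\le n$, Chernoff's bound and a union bound show that, with high probability,
$$
(F_g^\top F_g)(T,T')\le2nq^{m+|T\setminus T'|}+Ct\quad\text{for all }g,T,T',\qquad q\operatorname{tr}S\ge\mu/2.\tag{9}
$$
For a uniform $m$-subset $T'$ and $z\in[0,1]$,
$$\mathbb Ez^{|T\setminus T'|}\le\mathbb E\prod_{k\in T}(z+\mathbf 1\{k\in T'\})\le(z+m/K)^m,$$
because $\mathbb P(U\subseteq T')\le(m/K)^{|U|}$. The right side is at most $s^m\eta$ for $z=q$, and at most $s^{2m}\eta$ for $z=q^2$.

Bound $\|F_g\|^2$ by the largest row sum of $F_g^\top F_g$, and use $\|S\|_F^2=\langle F_1^\top F_1,F_2^\top F_2\rangle$. With $D\le\mu/\Xi$, this gives
$$q\|S\|\le\mu(2\eta+Ct/\Xi),\qquad q\|S\|_F\le\mu(2\sqrt\eta+Ct/\Xi).\tag{10}$$
Each row or column of $S$ is a sum of at most $D$ columns of $F_2$ or $F_1$. By (9), each such column has norm at most $\sqrt{3nq^m}$. So we may take
$$\sqrt q\,R\le\mu\sqrt{3/\Xi},\qquad\max_{u,v}S(u,v)\le D\le\mu/\Xi.\tag{11}$$

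*Step 2: the second layer.* Condition on signatures that satisfy (9). They are independent of $(A,B)$. Define
$$H^\circ(i,j)=\sum_{u,v\in[n]}(A_{iu}-q)S(u,v)(B_{jv}-q).$$
For $u\notin\{i,j\}$, the pairs $(A_{iu}-q,B_{ju}-q)$ are independent and centered. The covariance within each pair is $\lambda q\,\mathbf 1\{i=j\}$. We split the sum into three parts. Each bound below fails with probability $O(n^{-3})$.

- Consider the terms with $u\ne v$ and $u,v\notin\{i,j\}$. By Lemma 4, (10) and (11), their sum has absolute value at most
$$C\mu\big(\sqrt{\eta t}+\eta t+t^{3/2}/\sqrt\Xi+t^2/\Xi\big)\le(C\sqrt{c_*}+o(1))\lambda\mu.$$
- The terms with $u$ or $v$ in $\{i,j\}$ form at most four linear sums, each multiplied by a bounded factor, and at most four single terms. Bernstein's inequality bounds them by $C(\sqrt{qt}\,R+Dt)=o(\lambda\mu)$.
- The terms with $u=v\notin\{i,j\}$ have total mean $\mathbf 1\{i=j\}\lambda q\operatorname{tr}S+O(D)$ and total variance at most $qD\operatorname{tr}S$. Bernstein's inequality bounds the deviation by $C(\sqrt{qDt\operatorname{tr}S}+Dt)=o(\lambda q\operatorname{tr}S)$.

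Choose $c_*$ small and take a union bound. With high probability,
$$\big|H^\circ(i,j)-\mathbf 1\{i=j\}\lambda q\operatorname{tr}S\big|\le\tfrac13\lambda q\operatorname{tr}S\quad\text{for all }i,j.$$
The identity is then the unique maximum-weight matching of $H^\circ$.

*Step 3: the output.* The difference $H_2(i,j)-H^\circ(i,j)$ is a function of $i$ plus a function of $j$. So the identity is also the unique maximum-weight matching of $H_2$. It wins by at least one, since $H_2$ has integer entries.

These entries lie in $[0,n^3]$. Expanding the softmaxes gives, uniformly over permutations $\tau$,
$$\sum_iY_2(i,\tau(i))=y_0+n^{-9}\sum_iH_2(i,\tau(i))+O(n^{-10}),$$
where $y_0$ does not depend on $\tau$. Hence $R_2$ is the identity for large $n$. ∎

## C Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Let $\hat\pi$ be the estimator, and let $Z$ count the nodes it matches correctly. If $\hat\pi$ were independent of $\pi$, we would have $\mathbb En^Z=\sum_{k\le n}(n-1)^k/k!\le e^n$. The variational formula for relative entropy therefore gives
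$$(\log n)\,\mathbb EZ\le\mathsf I(\pi;\hat\pi)+n.\tag{12}$$

Let $\mathcal D=(\sigma_2,N)$ be the summary of $\mathcal G_2$. Each of $\mathcal G_1$ and $\mathcal D$ is separately independent of $\pi$. Hence
$$\mathsf I(\pi;\hat\pi)\le\mathsf I(\pi;\mathcal D\mid\mathcal G_1)\le\mathsf I(\pi,\mathcal G_1;\mathcal D)=\mathsf I(\mathcal G_1;\mathcal D\mid\pi).$$
The last quantity can be computed with $\pi$ equal to the identity. It is at most
$$nK\log2+\mathsf H(N\mid\sigma_2)-\mathsf H(N\mid\sigma_2,\mathcal G_1).\tag{13}$$

We use three standard facts about a sum $X$ of independent Bernoulli variables with variance $v$.

1. $\mathsf H(X)\le\frac12\log(2\pi e(v+1/12))$, by the Gaussian maximum-entropy bound. Here $\pi$ is the usual constant.
2. $\mathsf H(X)\le C\sqrt{\mathbb EX}$ if $\mathbb EX\le1$, by comparison with the geometric law.
3. $\mathsf H(X)\ge\frac12\log(1+v)-C$. Indeed, the characteristic function is bounded by $e^{-v(1-\cos\theta)}$, so every atom is at most $C/\sqrt{1+v}$.

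Fix $\sigma_2$, and let $n_T$ be the number of nodes with signature $T$. Call $T$ *heavy* if $n_Tq\ge1$, and *light* otherwise. Subadditivity and the first two facts bound the entropy of $N$ by
$$n\sum_{T\text{ heavy}}\big(\tfrac12\log(n_Tq)+C\big)+Cn\sum_{T\text{ light}}\sqrt{n_Tq}.\tag{14}$$

Now fix $\mathcal G_1$ as well. The variables $B_e$ remain independent. Each has parameter $s$ or $q(1-s)/(1-q)$, and thus variance at least $cq$, where $c=(1-s)^2$.

Order the nodes and apply the chain rule to the rows $N(i,\cdot)$. For row $i$, condition further on all entries of $B$ that touch earlier nodes. These entries determine the earlier rows, so this can only reduce the entropy.

Up to known shifts, the coordinates of row $i$ are then independent sums of Bernoulli variables. The sum for $T$ has $n_{i,T}$ terms, where $n_{i,T}$ counts the nodes after $i$ with signature $T$. By the third fact, its entropy is at least $\frac12\log(cq(n_{i,T}+1))-C$.

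Average over a uniformly random order. Then $n_{i,T}$ is uniform on $\{0,\dots,n'\}$ for some $n'\in\{n_T-1,n_T\}$. So $\log(n_{i,T}+1)$ has mean at least $\log n_T-1$. The conditional entropy of $N$ is therefore at least
$$n\sum_{T\text{ heavy}}\big(\tfrac12\log(n_Tq)-C\big).\tag{15}$$

Subtract (15) from (14) and average over $\sigma_2$. Since $\mathbb En_T\le nq^{|T|}$, Jensen's inequality bounds (13) by
$$nK\log2+Cn\sum_{T\subseteq[K]}\min\big\{1,\sqrt{nq^{|T|+1}}\big\}.$$
Substituting into (12) completes the proof. ∎

*Proof of Proposition 1.* Condition on both lists of signatures and on any tie-breaking randomness. This determines $R_1$. The conditional law of $\pi$ is invariant under permuting nodes of $\mathcal G_2$ that share a signature. So a node with signature $T$ is matched correctly with probability at most $1/n_T$. The conditional mean of $n\beta$ is thus at most the number of distinct signatures in $\mathcal G_2$.

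For fixed $p$, choose $c$ so that $2^K\le n^{1/4}$ and every signature has probability at least $n^{-1/2}$. Markov's inequality gives $n\beta\le n^{1/3}$ with high probability. Also with high probability, every node of each graph shares its signature with another node. Every row and column of $X_1$ then has a duplicate, so no softmax entry exceeds $1/2$.

For $p=n^{-\alpha}$, put $k=\lfloor2/\alpha\rfloor+1$. Some signature in $\mathcal G_2$ has at least $k$ elements with probability at most $n(Kq)^k=o(1)$. Otherwise there are at most $(K+1)^{2/\alpha}=O(n^{2\alpha/5})$ distinct signatures, and Markov's inequality applies again. ∎

## D Limitations

1. Theorem 1 assumes fixed density and uses centered aggregation. With a constant number of seeds, its bound on the failure probability is a small constant. The deeper algorithm of [2] has vanishing failure probability and covers all polynomial degrees.
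2. The converse covers two layers and excludes the masked channel. We do not prove that $\log^{(L)}n$ seeds are necessary for $L\ge3$.
3. The results are asymptotic and concern explicit weights. They do not show that training finds these weights, and they do not predict the value of the masked channel at the graph sizes tested in [1].
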